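\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\mR}{{\mathcal R}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mE}{{\mathcal E}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\PF}{\Lambda^{PF}}
\newcommand{\STAB}{\operatorname{STAB}}

\begin{document}

\title{When proportional fairness is insensitive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walton showed that proportional fairness is the only possible congestion limit of an insensitive, maximum stable allocation policy. We ask when this limit is attained. Among compact, convex, downward closed capacity regions with non-empty interior, we find all those on which proportional fairness is itself insensitive. On each of the others, every insensitive policy has average error at least of order $1/c$ at congestion level $c$. Up to a choice of units, the polytopes in our list are the stable set polytopes of cographs. We classify combinatorially the regions in the list whose rates are rational functions. Those whose rates are rational and monotone correspond, up to units, one-to-one with loopless matroids.
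\end{abstract}

\section{Introduction}
Suppose that a network shares its capacity among the documents in transfer on a set of routes $\mR$. Suppose also that it is stable whenever it can be, and that its stationary distribution depends on document sizes only through their means. \citet{Wa10} proved that if the rates of such a network settle down as congestion grows, then they settle on the proportionally fair rates.

How quickly can they get there? On a single link no limit is needed, because processor sharing is both insensitive and proportionally fair. Which other capacity regions behave like this? And on the remaining regions, could a well designed insensitive policy converge so quickly that the difference hardly matters?

We show that there are only two cases. Our capacity regions are compact, convex and downward closed, and we choose units so that each route, served alone, receives rate one. Write $n_r$ for the number of documents on route $r$, and $n_A=\sum_{r\in A}n_r$. In the first case, the proportionally fair rates are
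\begin{equation}\label{intro}
\PF_r(n)=n_r\prod_{A\ni r}n_A^{-b_A}
\end{equation}
for some real exponents $b_A$, $A\subseteq\mR$, and proportional fairness is insensitive. In the second case, no insensitive policy converges to proportional fairness faster than the reciprocal of the number of documents, where the error is averaged over a fixed compact set of directions. We assume no smoothness or algebraic structure of the region, and we give a necessary and sufficient condition for a family of exponents to occur.

What do the regions in the first case look like? The polytopes among them are those built from single routes by two operations: running two networks independently, and sharing time between two networks. There are also many curved examples. Every loopless matroid on the set of routes gives one, and these are exactly the examples in which the rates are rational functions and no route gains from arrivals on another. Processor sharing is the matroid of rank one. We also classify the rational examples without this monotonicity condition.

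\subsection{Literature review}
Our question comes from \citet{Wa10}. The closest earlier answer is that of \citet{BoPr03}. Following the product forms for lines and grids in \citet{MaRo00} and \citet{BoMa01}, they show that proportional fairness is insensitive on homogeneous hypercubes. Their work is commonly quoted as showing that there are no other examples among networks of links with fixed routes; see \citet{Ma07}, \citet{JoLo12} and \citet{VZZ26}. We treat general convex regions, and we find that even for networks of links the class is larger than the hypercubes.

\citet{Ma07} observed that the logarithm of the proportionally fair allocation is a gradient, and we use this throughout. He also constructed an insensitive, maximum stable policy, modified proportional fairness, whose error is $O(1/c)$. Our lower bound shows that its order is optimal unless the error can be made zero. Insensitivity of proportional fairness in asymptotic senses is studied by \citet{JoLo12} for large deviations and by \citet{VZZ26} for heavy traffic.

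Some ideas come from other subjects. With integer exponents, \eqref{intro} is a Horn uniformization. Such products appear in the Ore--Sato theorem on hypergeometric terms, and they describe rational maximum likelihood estimators \citep{Hu14,DMS21}. Those results assume rationality, which Theorem \ref{main} does not. Our criterion for the exponents uses the splitting of entropy between a region and its antiblocker; see \citet{CKLMS90} and, for a converse in function spaces, \citet{Ka92}. We include the short proof that we need. For a matroid, the exponents are up to sign the beta invariants that appear in \citet{ABD10}.

\subsection{Paper Organization}
Section \ref{sec2} introduces the allocation policies. Sections \ref{sec3} and \ref{sec4} recall the stochastic model and insensitivity. Section \ref{sec5} proves the classification and the lower bound, Theorem \ref{main}. Section \ref{sec6} treats polytopes, and Section \ref{sec7} treats rational allocations and matroids. Section \ref{sec8} gives a three-link network that is not a hypercube and on which proportional fairness is insensitive.

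\section{Allocation Policies}\label{sec2}
Let $\mR$ be a set of $d$ routes and let $\Omega=(0,\infty)^\mR$. We write $e_r$ for the $r$th unit vector, $\one_A=\sum_{r\in A}e_r$, $x_A=\sum_{r\in A}x_r$ and $|n|=n_\mR$. The letter $A$ always denotes a non-empty set of routes, and $0\log0=0$.

A \textit{region} is a compact, convex set $\mC\subset\bR_+^\mR$ with non-empty interior such that $0\le y\le x\in\mC$ implies $y\in\mC$. It is \textit{normalized} if $\max_{x\in\mC}x_r=1$ for every $r$. For $S\subseteq\mR$, the points of $\mC$ supported in $S$ form a region $\mC_S\subset\bR_+^S$, which is also the projection of $\mC$. An \textit{allocation policy} is a map $\Lambda:\bZ_+^\mR\to\mC$.

\begin{definition}[Proportional fairness, \citealp{Ke97}]
For $n\in\bR_+^\mR$, let
\[
h(n)=\max_{x\in\mC}\sum_{r\in\mR}n_r\log x_r .
\]
The proportionally fair allocation $\PF(n)$ is the unique maximizer that vanishes where $n$ does.
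\end{definition}

\begin{lemma}\label{basic}
Let $\mC$ be a normalized region.\\
a) For $n\in\Omega$, a point $x\in\mC\cap\Omega$ equals $\PF(n)$ iff
\begin{equation}\label{opt}
\sum_r n_r\frac{y_r}{x_r}\le|n|\qquad\text{for all }y\in\mC.
\end{equation}
In particular, $n_r/|n|\le\PF_r(n)\le1$.\\
b) The function $h$ is continuous, convex and homogeneous of degree one on $\bR_+^\mR$, and it determines $\mC$. Whenever $n_r>0$, we have $\partial_rh(n)=\log\PF_r(n)$.\\
c) The map $g=\log\PF$ is locally Lipschitz on $\Omega$.
\end{lemma}
\begin{proof}
Condition \eqref{opt} is the first order condition for a concave maximization, and $y=e_r$ gives the lower bound in a).

The function $h$ is the support function of the closed, convex, downward closed set $\log(\mC\cap\Omega)$. So it is convex and homogeneous, and it determines $\mC$. Its continuity on $\bR_+^\mR$ and the identity $\nabla h=g$ on $\Omega$ are Lemmas 3 and 2 of \citet{Ma07}. If $n$ has support $S$, apply that identity to $\mC_S$.

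For c), let $x=\PF(n)$ and $x'=\PF(n')$. Apply \eqref{opt} at $n$ with $y=x'$ and at $n'$ with $y=x$. Adding the two and rearranging gives
\[
\sum_r\frac{n_r(x'_r-x_r)^2}{x_rx'_r}\le\sum_r\frac{(n'_r-n_r)(x'_r-x_r)}{x'_r}.
\]
The Cauchy--Schwarz inequality and the bounds in a) finish the proof.
\end{proof}

For a real array $b=(b_A:\emptyset\ne A\subseteq\mR)$ and $n\in\Omega$, define the bilinear form
\[
Q_b(u,v)=\sum_Ab_A\frac{u_Av_A}{n_A},\qquad u,v\in\bR^\mR.
\]
We write $Q_b(u)=Q_b(u,u)$ and leave the dependence on $n$ implicit.

\begin{definition}[Signed covers]
The array $b$ is a signed cover if $\sum_{A\ni r}b_A=1$ for every $r\in\mR$. An array $b$ is admissible if
\begin{equation}\label{adm}
0\le Q_b(u)\le\sum_r\frac{u_r^2}{n_r}\qquad\text{for all }n\in\Omega,\ u\in\bR^\mR.
\end{equation}
\end{definition}

For a signed cover $b$, we put
\begin{equation}\label{hb}
h_b(n)=\sum_rn_r\log n_r-\sum_Ab_An_A\log n_A,\qquad
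\Lambda^b_r(n)=n_r\prod_{A\ni r}n_A^{-b_A},
\end{equation}
with $\Lambda_r^b(n)=0$ if $n_r=0$. Note that $\partial_rh_b=\log\Lambda_r^b$ when $n_r>0$. So, by Lemma \ref{basic}b), $h=h_b$ implies $\PF=\Lambda^b$ on all of $\bR_+^\mR$.

\section{A Stochastic Model}\label{sec3}
We use the flow level model of \citet{MaRo00}. Documents arrive on the routes as independent Poisson processes with rates $\nu_r$. Their sizes are independent, and those on route $r$ have a common distribution with mean $\mu_r^{-1}$. In state $n$, the documents on route $r$ share the rate $\Lambda_r(n)$ equally. The load on route $r$ is $\rho_r=\nu_r/\mu_r$.

We call a policy \textit{maximum stable} if, with exponential sizes, the process is positive recurrent for every $\rho$ in the interior $\mC^\circ$. Proportional fairness is maximum stable \citep{Ma07}.

\section{Insensitivity}\label{sec4}
\begin{definition}[Insensitive policy]
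A policy $\Lambda$ is insensitive if there is a function $\Phi:\bZ_+^\mR\to(0,\infty)$, extended by zero to $\bZ^\mR$, such that
\begin{equation}\label{bal}
\Lambda_r(n)=\frac{\Phi(n-e_r)}{\Phi(n)},\qquad n\in\bZ_+^\mR,\ r\in\mR.
\end{equation}
\end{definition}

By \citet{Wh85} and \citet{BoPr02}, these are exactly the policies whose stationary distribution depends on document sizes only through their means. That distribution is proportional to $\Phi(n)\prod_r\rho_r^{n_r}$, and it exists iff
\[
B(\rho)=\sum_n\Phi(n)\prod_r\rho_r^{n_r}<\infty .
\]
See also Proposition 1 of \citet{Wa10}. Rescaling the coordinates of $\mC$ rescales $\PF$ in the same way and preserves the form \eqref{bal}. So nothing is lost by considering normalized regions.

For any signed cover $b$, the rates $\Lambda^b$ satisfy \eqref{bal} with
\begin{equation}\label{phib}
\Phi(n)=\frac{\prod_A(n_A!)^{b_A}}{\prod_rn_r!}.
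\end{equation}

To measure how far an insensitive policy is from proportional fairness at congestion level $c$, we take a compact set $K\subset\Omega$ and put
\[
\mE_c(\Lambda,K)=\frac1{c^d}\sum_{m\in cK\cap\bZ^\mR}\ \sum_{r\in\mR}\left|\log\frac{\Lambda_r(m)}{\PF_r(m)}\right|.
\]
There are $O(c^d)$ terms, so a lower bound on $\mE_c$ gives a lower bound of the same order on the largest relative error in $cK$.

Modified proportional fairness is the policy \eqref{bal} with $\Phi=e^{-h}$. It takes values in $\mC$, is maximum stable and has $\mE_c=O(1/c)$ for every $K$ \citep{Ma07}. The last fact also follows from Lemma \ref{basic}c), since $g$ is homogeneous of degree zero and $h(m)-h(m-e_r)=\int_0^1g_r(m-ue_r)\,du$.

\section{The main result}\label{sec5}
\begin{theorem}\label{main}
Let $\mC$ be a normalized region.\\
a) Proportional fairness is insensitive on $\mC$ iff $\PF=\Lambda^b$ for a signed cover $b$.\\
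b) If proportional fairness is not insensitive on $\mC$, then there are a compact set $K\subset\Omega$ and a constant $\kappa>0$ such that every insensitive policy $\Lambda$ satisfies
\[
\liminf_{c\to\infty}\,c\,\mE_c(\Lambda,K)\ge\kappa.
\]
c) The map $\mC\mapsto b$ is a bijection from the normalized regions on which proportional fairness is insensitive to the admissible signed covers.
\end{theorem}

We will compare a sum with an integral at exactly the order where the usual error bound for a Lipschitz function is too weak. So we begin with a small improvement of that bound. Write $\Sigma_t[f]=t^d\sum_{m\in\bZ^\mR}f(tm)$.

\begin{lemma}\label{riemann}
If $f:\bR^\mR\to\bR$ is Lipschitz with compact support, then $\Sigma_t[f]=\int f+o(t)$ as $t\downarrow0$.
\end{lemma}
\begin{proof}
Let $\theta_t(x)\in[0,1)^\mR$ be the vector of fractional parts of $x/t$. By Rademacher's theorem and dominated convergence,
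\[
\frac1t\Big(\int f-\Sigma_t[f]\Big)=\int\frac{f(x)-f(x-t\theta_t(x))}{t}\,dx=\int\nabla f\cdot\theta_t+o(1).
\]
Each component of $\theta_t$ converges weak-$*$ in $L^\infty$ to its mean $1/2$. So the last integral tends to $\frac12\sum_r\int\partial_rf=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
There are three steps. First, we show that the bound in b) holds unless $h$ solves a system of third order linear equations. Second, we solve that system, which gives a) and b). Third, we determine which solutions come from regions.

\medskip\noindent\textit{Step 1: the obstruction.}
Fix routes $r\ne s$, a non-zero $\psi\in C_c^\infty(\Omega)$, and a compact $K\subset\Omega$ whose interior contains the support of $\psi$. Let $\Lambda$ be insensitive and put $\lambda=\log\Lambda$. If all coordinates of $m$ are at least $2$, then \eqref{bal} gives
\[
\lambda_r(m)+\lambda_s(m-e_r)=\lambda_s(m)+\lambda_r(m-e_s).
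\]
Take $t=1/c$ small, multiply by $\psi(tm)$ and sum by parts. Writing $\Delta_r\psi(x)=(\psi(x+te_r)-\psi(x))/t$, we obtain
\[
\sum_m\big[\lambda_r(m)\Delta_s\psi(tm)-\lambda_s(m)\Delta_r\psi(tm)\big]=0.
\]
Only states $m\in cK$ contribute. Replace $\lambda(m)$ by $g(m)=g(tm)$. With $L=\max_q\|\partial_q\psi\|_\infty$, this gives
\begin{equation}\label{err}
\big|\Sigma_t[g_r\Delta_s\psi-g_s\Delta_r\psi]\big|\le L\,\mE_c(\Lambda,K).
\end{equation}
Now $\Delta_r\psi=\partial_r\psi+\frac t2\partial_r^2\psi+O(t^2)$ uniformly. By Lemmas \ref{basic}c) and \ref{riemann}, the sum in \eqref{err} is
\[
\int(g_r\partial_s\psi-g_s\partial_r\psi)+\frac t2\int(g_r\partial_s^2\psi-g_s\partial_r^2\psi)+o(t).
\]
The first integral vanishes because $g=\nabla h$. Integrating the second by parts gives
\begin{equation}\label{lower}
\liminf_{c\to\infty}c\,\mE_c(\Lambda,K)\ge\frac1{2L}\left|\int h\,(\partial_r^2\partial_s-\partial_r\partial_s^2)\psi\right|.
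\end{equation}
The right side does not depend on $\Lambda$. So either the bound in b) holds for some $K$ and $\kappa>0$, or
\begin{equation}\label{pde}
\partial_r^2\partial_sh=\partial_r\partial_s^2h\qquad\text{for all }r,s\in\mR,
\end{equation}
as distributions on $\Omega$. If $\PF$ is insensitive, we may take $\Lambda=\PF$ in \eqref{lower}, and so \eqref{pde} holds.

\medskip\noindent\textit{Step 2: solving \eqref{pde}.}
Assume \eqref{pde}. All derivatives in this step are distributional. In a derivative $\partial^\alpha h$ with $\alpha_r\ge2$ and $\alpha_s\ge1$, we may exchange one $\partial_r$ for one $\partial_s$. So $\partial^\alpha h$ depends only on the order and the support of $\alpha$. Let $k=d+1$. For non-empty $S\subseteq\mR$, let $H_S$ and $H'_S$ be the derivatives with support $S$ and orders $k$ and $k+1$. Then $\partial_rH_S=H'_{S\cup\{r\}}$. Define
\[
J_A=\sum_{S\supseteq A}(-1)^{|S\setminus A|}H_S,\qquad J'_A=\sum_{S\supseteq A}(-1)^{|S\setminus A|}H'_S.
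\]
If $r\in A$, then $\partial_rJ_A=J_A'$. If $r\notin A$, then $\partial_rJ_A=0$, because the terms for $S$ and $S\cup\{r\}$ cancel.

Let $D=\sum_rn_r\partial_r$. Homogeneity gives $Dh=h$, and so $DJ_A=(1-k)J_A$. This reads $n_AJ'_A=(1-k)J_A$. Hence every first derivative of $n_A^{k-1}J_A$ vanishes, and $J_A$ is a constant multiple of $n_A^{1-k}$. By M\"obius inversion, $H_S=\sum_{A\supseteq S}J_A$.

A derivative of $n_A\log n_A$ with order $k$ and support $S$ equals $(-1)^k(k-2)!\,n_A^{1-k}$ if $S\subseteq A$, and is zero otherwise. So there are unique constants $a_A$ such that all derivatives of order $k$ of
\[
F=h-\sum_Aa_An_A\log n_A
\]
vanish. Thus $F$ is a polynomial, and
\[
(D-1)F=-\sum_Aa_An_A.
\]
The operator $D-1$ multiplies a monomial of degree $j$ by $j-1$. So the left side has no linear term, and both sides are zero. Therefore $F$ is a linear form, and $\sum_{A\ni r}a_A=0$ for every $r$. By continuity, our expression for $h$ holds on $\bR_+^\mR$. Normalization gives $h(e_r)=0$, so $F=0$.

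Put $b_A=1-a_A$ for singletons and $b_A=-a_A$ otherwise. Then $b$ is a signed cover and $h=h_b$, so $\PF=\Lambda^b$. Any policy of this form is insensitive, by \eqref{phib}. Together with Step 1, this proves a) and b).

\medskip\noindent\textit{Step 3: the covers that occur.}
The array $b$ is unique by Step 2, and it determines $\mC$ by Lemma \ref{basic}b). Put
\[
q_b(n)=\sum_Ab_An_A\log n_A=\sum_rn_r\log n_r-h_b(n).
\]
The Hessian of $q_b$ is $Q_b$. So $b$ is admissible iff both $q_b$ and $h_b$ are convex on $\Omega$.

If $h=h_b$, then $h_b$ is convex. Also $q_b(n)=\min_{x\in\mC\cap\Omega}\sum_rn_r\log(n_r/x_r)$, which is convex because the function being minimized is jointly convex in $(n,x)$.

Conversely, let $b$ be an admissible signed cover, and put $p_r(n)=n_r/\Lambda_r^b(n)$. Then $q_b(n)=\sum_rn_r\log p_r(n)$ and $\partial_rq_b=1+\log p_r$. For $m,n,y\in\Omega$, the tangent plane inequalities at $m$ and $n$ are
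\[
h_b(y)\ge\sum_ry_r\log\Lambda_r^b(m),\qquad q_b(y)\ge\sum_ry_r\log p_r(n)+|y|-|n|.
\]
Choose $y_r=p_r(n)\Lambda_r^b(m)$ and add. The terms $\sum_ry_r\log y_r$ cancel, leaving $p(n)\cdot\Lambda^b(m)\le|n|$. Thus the set
\[
\mC=\{x\in\bR_+^\mR:\ p(n)\cdot x\le|n|\text{ for all }n\in\Omega\}
\]
contains every $\Lambda^b(m)$, $m\in\Omega$, and it is a region. By its definition, $\Lambda^b(n)$ satisfies the optimality condition \eqref{opt}. So $h=h_b$ on $\Omega$ and, by continuity, on $\bR_+^\mR$. Finally, $h_b(e_r)=0$, so $\mC$ is normalized.
\end{proof}

Could a different policy be equal to its own limit? Call a policy \textit{scale invariant} if it extends to a map $\bR_+^\mR\to\mC$ that satisfies $\Lambda(cn)=\Lambda(n)$ for $c>0$ and is continuous on the vectors of each fixed support. The argument of \citet{Wa10} shows that such policies give nothing new.

\begin{corollary}
An insensitive, maximum stable, scale invariant policy on a normalized region is proportionally fair. So it equals $\Lambda^b$ for an admissible signed cover $b$.
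\end{corollary}
\begin{proof}
Fix a non-zero $n\in\bZ_+^\mR$ and pass from $kn$ to $(k+1)n$ by $|n|$ arrivals. By \eqref{bal} and scale invariance, $\Phi(kn)/\Phi((k+1)n)\to\prod_r\Lambda_r(n)^{n_r}$. For $\rho\in\mC^\circ$, the series $\sum_k\Phi(kn)\prod_r\rho_r^{kn_r}$ converges. The ratio test gives $\prod_r\rho_r^{n_r}\le\prod_r\Lambda_r(n)^{n_r}$. Hence $\Lambda(n)=\PF(n)$, and Theorem \ref{main} applies.
\end{proof}

\section{Polytopes}\label{sec6}
For a graph $G$ on $\mR$, let $\STAB(G)$ be the convex hull of the vectors $\one_I$, where $I$ runs over the sets containing no edge. This is the region of a network in which adjacent routes cannot be served at the same time. A \textit{cograph} is a graph with no induced path on four vertices. We use the theorem of \citet{Se74}: if a cograph has at least two vertices, then it or its complement is disconnected.

\begin{theorem}\label{poly}
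Let the normalized region $\mC$ be a polytope. Proportional fairness is insensitive on $\mC$ iff $\mC=\STAB(G)$ for a cograph $G$.
\end{theorem}
\begin{proof}
Suppose proportional fairness is insensitive. By Theorem \ref{main}, its restriction to the vectors of any fixed support $S$ is real analytic. So an analytic formula that holds on an open subset of $(0,\infty)^S$ holds on all of it. We apply this to the vertices of $\mC$, then to its facets, and then to a path on four vertices.

Let $x\ne0$ be a vertex with support $S$. Its normal cone in $\mC_S$ has non-empty interior and lies in $\bR_+^S$. For $p$ in that interior, \eqref{opt} shows that $x$ is proportionally fair for $n=(p_rx_r:r\in S)$. So $\PF=x$ on an open set, and hence on $(0,\infty)^S$. Since $n_r/|n|\le\PF_r(n)\le1$, we get $x=\one_S$.

A facet not contained in a coordinate hyperplane is given by $a\cdot x\le1$ with $a\ge0$. Let $S$ be the support of $a$. Projecting the facet, we see that $\mC_S$ contains a relatively open part of the hyperplane $a\cdot x=1$ in $\bR^S$. By \eqref{opt},
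\[
\PF_r(n)=\frac{n_r}{a_r|n|},\qquad r\in S,
\]
on an open subset of $(0,\infty)^S$, and hence on all of it. So $\mC_S=\{x\ge0:a\cdot x\le1\}$, and normalization gives $a=\one_S$.

Join distinct routes $r,s$ in $G$ when $e_r+e_s\notin\mC$. The support of a vertex of $\mC$ contains no edge, so $\mC\subseteq\STAB(G)$. The support of each facet normal $a$ above is a clique, so $\STAB(G)\subseteq\mC$.

Suppose that routes $1,2,3,4$ induce a path, in this order. For $n$ with this support, put
\[
x(n)=\Big(\frac{n_1}{n_1+n_2},\frac{n_2}{n_1+n_2},\frac{n_3}{n_3+n_4},\frac{n_4}{n_3+n_4}\Big).
\]
This point is optimal under the two valid constraints $x_1+x_2\le1$ and $x_3+x_4\le1$. When $x_2+x_3<1$, it equals
\[
x_2\one_{\{2,4\}}+x_3\one_{\{1,3\}}+(1-x_2-x_3)\one_{\{1,4\}}\in\mC.
\]
So $\PF(n)=x(n)$ on an open set, and hence for every $n$ with this support. At $n=(1,2,2,1)$, this violates $x_2+x_3\le1$. Thus $G$ is a cograph.

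For the converse, we show by induction on $d$ that $h=h_b$ for a signed cover $b$. This is clear if $d=1$. Otherwise, $\mR$ splits into non-empty sets $S$ and $T$ with either no edges or all edges between them. Let $b'$ and $b''$ be the covers for $\mC_S$ and $\mC_T$. In the first case $\mC=\mC_S\times\mC_T$, and $b=b'+b''$. In the second case $\mC$ is the convex hull of $\mC_S$ and $\mC_T$, and it is optimal to give $S$ the fraction $n_S/|n|$ of the time. So
\[
h=h_{b'}+h_{b''}+n_S\log n_S+n_T\log n_T-|n|\log|n|.
\]
Writing $\delta_A$ for the array with a single $1$ at $A$, we may take
\begin{equation}\label{share}
b=b'+b''+\delta_\mR-\delta_S-\delta_T.\qedhere
\end{equation}
\end{proof}

In a \textit{network of links}, link $j$ has capacity $C_j>0$ and carries a set of routes $A_j$, every route uses a link, and $\mC=\{x\ge0:x_{A_j}\le C_j\text{ for all }j\}$. A link is redundant if deleting it leaves $\mC$ unchanged. The network is connected if its routes cannot be split into two non-empty groups that share no link.

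\begin{corollary}\label{links}
In a connected network with no redundant link, proportional fairness is insensitive iff the capacities are all equal and the sets $A_j$ are the maximal cliques of a cograph.
\end{corollary}
\begin{proof}
Cographs are perfect. So the facets of $\STAB(G)$, other than $x_r\ge0$, are the constraints $x_A\le1$ for the maximal cliques $A$ \citep{Ch75}. With Theorem \ref{poly}, this proves sufficiency. For necessity, let $\gamma_r=\max_{x\in\mC}x_r$. After normalization, these facets of $\mC$ are $\sum_{r\in A_j}\gamma_rx_r/C_j\le1$. So the $A_j$ are the maximal cliques of a cograph, and $\gamma_r=C_j$ for $r\in A_j$. By connectedness, the capacities are equal.
\end{proof}

\section{Rational allocations and matroids}\label{sec7}
We say that proportional fairness is \textit{rational} if each $\PF_r$ is a rational function on $\Omega$. We say that it is \textit{monotone} if, on $\Omega$, each $\PF_r$ is non-increasing in $n_s$ for all $s\ne r$.

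It helps to encode an array $b$ by the set function
\[
w(T)=\sum_{A:\,A\cap T\ne\emptyset}b_A,\qquad T\subseteq\mR.
\]
We have $w(\mR)-w(\mR\setminus S)=\sum_{A\subseteq S}b_A$. So, by M\"obius inversion, every set function with $w(\emptyset)=0$ comes from exactly one array, and $w$ is integer valued iff $b$ is. The array is a signed cover iff $w(\{r\})=1$ for all $r$. In this case we call $w$ \textit{loopless}.

\begin{definition}[Splitting rank function]
Suppose $w(\emptyset)=0$ and every increment $w(T\cup\{r\})-w(T)$ is $0$ or $1$. Let $Z(T)$ and $P(T)$ be the sets of $r\notin T$ for which it is $0$ and $1$, respectively. We call $w$ a splitting rank function if, for all $T\subseteq\mR$, $X\subseteq Z(T)$ and $Y\subseteq P(T)$,
\begin{equation}\label{split}
w(T\cup X\cup Y)+w(T)=w(T\cup X)+w(T\cup Y).
\end{equation}
\end{definition}

The rank function of a matroid is splitting, because $Z(T)$ lies in the span of $T$.

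\begin{theorem}\label{rat}
a) The map $\mC\mapsto w$ is a bijection from the normalized regions on which proportional fairness is insensitive and rational to the loopless splitting rank functions on $\mR$.\\
b) On such a region, proportional fairness is monotone iff $w$ is the rank function of a matroid.
\end{theorem}

In particular, the number of normalized regions with insensitive, rational, monotone proportional fairness grows doubly exponentially in $d$, since the number of loopless matroids does \citep{Kn74}.

\begin{proof}
We first restate \eqref{split} in terms of $b$. We then show that admissibility forces it, prove the converse by induction, and finally treat monotonicity.

The \textit{contraction} $w_T(X)=w(T\cup X)-w(T)$, defined for $X\subseteq\mR\setminus T$, has array $(b_A:A\cap T=\emptyset)$. Condition \eqref{split} says that $w_T(X)=w_T(X\cap Z(T))+w_T(X\cap P(T))$. By uniqueness of arrays, this is equivalent to
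\begin{equation}\label{splitb}
b_A\ne0\text{ and }A\cap T=\emptyset\quad\Longrightarrow\quad A\subseteq Z(T)\text{ or }A\subseteq P(T).
\end{equation}

Next, $\Lambda^b$ is rational iff $b$ is integer valued. One direction is clear. For the other, fix generic values of the coordinates other than $n_r$. The logarithmic derivative of $\Lambda^b_r/n_r$ in $n_r$ is $-\sum_{A\ni r}b_A/n_A$. Its poles are distinct, and its residues must be integers. So, by Theorem \ref{main}, part a) says that an integer signed cover is admissible iff $w$ is splitting.

\medskip\noindent\textit{Necessity.}
Let $b$ be admissible. In \eqref{adm}, take $u$ to vanish on $T$ and let $n_q\to\infty$ for $q\in T$. This shows that the array of $w_T$ is admissible on $\mR\setminus T$. Call its form $Q$. Taking $u=e_r$ and $n_r=1$, and letting the other coordinates of $n$ tend to zero, gives
\begin{equation}\label{incr}
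0\le w(T\cup\{r\})-w(T)\le1.
\end{equation}

Now suppose $b$ is integer valued, and write $Z=Z(T)$ and $P=P(T)$. For $n\in(0,\infty)^{\mR\setminus T}$ and any vector $x$ on $\mR\setminus T$,
\[
Q(x,n)=\sum_{A\cap T=\emptyset}b_Ax_A=x_P.
\]
Split $n=u+v$, with $u$ supported on $Z$ and $v$ on $P$. Then
\[
Q(u)+Q(u,v)=0,\qquad Q(v)+Q(u,v)=n_P.
\]
Admissibility gives $Q(u)\ge0$ and $Q(v)\le n_P$. Hence
\[
0=Q(u,v)=\sum_{A\cap T=\emptyset}b_A\frac{n_{A\cap Z}\,n_{A\cap P}}{n_A},
\]
and this is an identity of rational functions. If $b_A\ne0$ and $A$ meets both $Z$ and $P$, then its term has a pole along $n_A=0$ that no other term can cancel. This proves \eqref{splitb}.

\medskip\noindent\textit{Sufficiency.}
We prove by induction on $d$ that $Q_b\ge0$ for every splitting rank function $w$, loopless or not. This is enough, since $|T|-w(T)$ is also splitting and its form is $\sum_ru_r^2/n_r-Q_b(u)$. The case $d=1$ is clear. Contractions of $w$ are splitting, and so are its restrictions to subsets $S\subseteq\mR$. The array of such a restriction is obtained by moving each weight $b_A$ to $A\cap S$, and discarding it if $A\cap S=\emptyset$.

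If $w$ is loopless, then $Q_b(u,n)=u_\mR$ and $Q_b(n)=|n|$. So the Cauchy--Schwarz inequality shows that
\begin{equation}\label{cs}
w\text{ loopless and }Q_b\ge0\quad\Longrightarrow\quad Q_b(u)\ge u_\mR^2/|n|.
\end{equation}

We reduce to the loopless case. If $Z(\emptyset)$ and $P(\emptyset)$ are both non-empty, then by \eqref{splitb} the form $Q_b$ is the sum of the forms of the restrictions to these two sets, and induction applies. If $P(\emptyset)$ is empty, add $1$ to $w$ on all non-empty sets. The result is a loopless splitting rank function with form $Q_b(u)+u_\mR^2/|n|$. The loopless case and \eqref{cs} then give $Q_b\ge0$.

So let $w$ be loopless. Join distinct routes $r,s$ in a graph $G$ when $w(\{r,s\})=1$. For $r\ne s$,
\begin{equation}\label{adj}
\sum_{A\ni r,s}b_A=2-w(\{r,s\})=\begin{cases}1&\text{if $r$ and $s$ are adjacent,}\\0&\text{otherwise.}\end{cases}
\end{equation}
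By \eqref{splitb} with $T$ a singleton, each $A$ with $b_A\ne0$ is a \textit{module} of $G$: every route outside $A$ is adjacent to all of $A$ or to none of it.

Suppose first that $G$ is complete or has no edges. Since $|n|=n_A+\sum_{r\notin A}n_r$,
\[
|n|\,Q_b(u)=\sum_Ab_Au_A^2+\sum_rn_r\sum_{A\not\ni r}b_A\frac{u_A^2}{n_A}.
\]
By \eqref{adj}, the first sum is $u_\mR^2$ or $\sum_ru_r^2$. Each inner sum on the right is the form of a contraction $w_{\{r\}}$, which is non-negative by induction. So $Q_b\ge0$.

Now suppose that $G$ has both an edge and a non-edge. We claim that $G$ is a cograph. If not, restrict $w$ to an induced path on four vertices. The only non-empty modules of this path are the singletons and the whole set. So, for the restriction, the left side of \eqref{adj} is the same for all pairs, which is a contradiction.

By Seinsche's theorem, one of $G$ and its complement is disconnected. That graph has an edge, so it has a component $S$ with $2\le|S|<d$. Its modules are those of $G$. Every module $A$ is a proper subset of $S$, contains $S$, or is disjoint from $S$. Indeed, otherwise connectedness gives a route in $S\setminus A$ that is adjacent to a route in $A\cap S$, but to none in the non-empty set $A\setminus S$.

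Put $\beta=\sum_{A\supseteq S}b_A$. The restriction of $w$ to $S$ has form
\[
Q^{\rm in}=\sum_{A\subsetneq S}b_A\frac{u_A^2}{n_A}+\beta\frac{u_S^2}{n_S}.
\]
Next, choose $s\in S$ and restrict $w$ to $(\mR\setminus S)\cup\{s\}$. The proper subsets of $S$ containing $s$ have total weight $1-\beta$. So the form of this restriction, evaluated with $(n_S,u_S)$ in place of $(n_s,u_s)$, is
\[
Q^{\rm out}=\sum_{A\supseteq S\text{ or }A\cap S=\emptyset}b_A\frac{u_A^2}{n_A}+(1-\beta)\frac{u_S^2}{n_S}.
\]
Both restrictions have fewer than $d$ routes. By induction and \eqref{cs},
\[
Q_b(u)=Q^{\rm out}+\Big(Q^{\rm in}-\frac{u_S^2}{n_S}\Big)\ge0.
\]
This proves a).

\medskip\noindent\textit{Monotonicity.}
For $r\ne s$, we have $\partial_s\log\Lambda^b_r=-M_{rs}$, where $M_{rs}=\sum_{A\ni r,s}b_A/n_A$. Put
\[
I_{rs}(T)=w(T\cup\{r\})+w(T\cup\{s\})-w(T\cup\{r,s\})-w(T)=\sum_{\substack{A\ni r,s\\A\cap T=\emptyset}}b_A.
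\]
Since the increments of $w$ are $0$ or $1$, it is a matroid rank function iff every $I_{rs}(T)$ is non-negative. Note that $I_{rs}(T)=0$ if $r$ or $s$ lies in $T$. Otherwise, take $n_r=n_s=1/2$, $n_q=1/\epsilon$ for $q\in T$ and $n_q=\epsilon$ elsewhere. Then $M_{rs}\to I_{rs}(T)$ as $\epsilon\to0$. So monotonicity implies that $w$ is a matroid rank function.

Conversely, let $\xi_q$ be independent exponential variables with rates $n_q$, and let $X_t=\{q:\xi_q\le t\}$. Since $\bP(X_t\cap A=\emptyset)=e^{-n_At}$,
\[
M_{rs}=\int_0^\infty\bE\,I_{rs}(X_t)\,dt.
\]
For a matroid this is non-negative, which proves b).
\end{proof}

The variables $\xi_q$ also describe the allocation of a matroid directly. Let $\tau_r$ be the first time that $X_t$ spans $r$. Then
\[
\bP(\tau_r>t)=\bE\big[w(X_t\cup\{r\})-w(X_t)\big]=\sum_{A\ni r}b_Ae^{-n_At},
\]
and therefore
\[
\PF_r(n)=\exp\bE\log\frac{\tau_r}{\xi_r},\qquad n\in\Omega.
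\]
For example, the matroid on three routes in which every pair is a basis gives
\[
\PF_1(n)=\frac{n_1(n_1+n_2+n_3)}{(n_1+n_2)(n_1+n_3)},\qquad
\Phi(n)=\frac{(n_1+n_2)!\,(n_1+n_3)!\,(n_2+n_3)!}{n_1!\,n_2!\,n_3!\,(n_1+n_2+n_3)!}.
\]
Any two of these routes can be served together at full rate, but $\PF(1,1,1)=(\frac34,\frac34,\frac34)$. So this region is not a stable set polytope and, by Theorem \ref{poly}, it is not a polytope at all.

For up to three routes, Theorem \ref{rat} turns admissibility into finitely many linear inequalities, even when the exponents are not integers.

\begin{corollary}
If $d\le3$, a signed cover is admissible iff \eqref{incr} holds for all $T$ and $r$. In particular, for $d=2$, the normalized regions on which proportional fairness is insensitive are the positive parts of the $\ell^p$ unit balls, $1\le p\le\infty$.
\end{corollary}
\begin{proof}
We proved \eqref{incr} without using integrality. Conversely, let a loopless $w$ satisfy \eqref{incr}, and let $U$ be uniform on $[0,1)$. The random function $\lfloor w+U\rfloor$ vanishes at $\emptyset$, is loopless, satisfies \eqref{incr} and has mean $w$. Admissibility is a convex condition, so we may assume that $w$ is integer valued.

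For $d\le3$, the only non-trivial instance of \eqref{split} has $T=\{r\}$, $X=\{s\}$ and $Y=\{q\}$. Here $w(\{r,s\})=1$ and $w(\{r,q\})=2$. So \eqref{incr} forces $w(\mR)=2$, and \eqref{split} holds. Theorem \ref{rat} gives admissibility.

For $d=2$, we obtain $\PF_r(n)=(n_r/|n|)^{1/p}$ with $1/p=b_\mR\in[0,1]$. This is proportional fairness on the $\ell^p$ ball.
\end{proof}

For four routes, \eqref{incr} is no longer sufficient. Let $w(T)=|T|-1$ if $T$ contains $\{1,2\}$ or $\{3,4\}$, and $w(T)=|T|$ otherwise. This satisfies \eqref{incr}, but fails \eqref{split} for $T=\{1\}$, $X=\{2\}$ and $Y=\{3,4\}$.

\section{A counter example}\label{sec8}
By a \textit{homogeneous hypercube} we mean a network whose routes are partitioned into directions, with one link for each choice of one route from every direction, and with all capacities equal. Lines and grids are examples. In Corollary \ref{links}, these networks correspond to the complete multipartite graphs. The accounts of \citet{BoPr03} cited in the introduction suggest that they are the only connected examples. With this meaning of hypercube, that statement is false.

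\begin{proposition}
There is a connected network with three links and five distinct routes, with no redundant link, which is not a hypercube and on which proportional fairness is insensitive.
\end{proposition}
\begin{proof}
Place three links of unit capacity in a row. Route $1$ crosses all three, and route $3$ crosses the last two. Routes $2$, $4$ and $5$ use only the first, second and third link, respectively. The constraints are
\[
x_1+x_2\le1,\qquad x_1+x_3+x_4\le1,\qquad x_1+x_3+x_5\le1.
\]
Among routes $2,3,4$, only the pair $\{3,4\}$ shares a link. This cannot happen in a hypercube, where two routes share no link iff they have the same direction.

To build the region, run routes $4$ and $5$ independently, share time with route $3$, add route $2$ independently, and share time with route $1$. By \eqref{share} and \eqref{phib}, proportional fairness is insensitive, with
\[
\Phi(n)=\binom{n_1+n_2+n_3+n_4+n_5}{n_1}\binom{n_3+n_4+n_5}{n_3}.\qedhere
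\]
\end{proof}

Summing over $n_1$ and then over $n_3$ gives the normalizing constant of this network for $\rho\in\mC^\circ$:
\[
B(\rho)=\frac{(1-\rho_1)(1-\rho_1-\rho_3)}{(1-\rho_1-\rho_2)(1-\rho_1-\rho_3-\rho_4)(1-\rho_1-\rho_3-\rho_5)}.
\]

\end{document}
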